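# A SQUARE-ROOT LAW FOR CONVEX BACKWARD-FORWARD DYNAMIC PROGRAMMING WITH FINITE MESSAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the cost-to-go and cost-to-arrive functions can be stored, an $N$-stage problem is solved by one backward and one forward sweep. In convex problems with vector states these functions are too large to store, and the sweeps are repeated with finitely described substitutes. This paper determines the exponent of $N$ in the worst-case number of repetitions. The model allows any computation on one stage cost at a time, provided that each visit to a stage releases at most $B$ bits and that the order of the visits, deterministic or random, does not depend on the costs. For every $\delta>0$ there is a $c$ such that, if the state dimension $d$ is at least $(\log NB)^c$, then $N^{3/2-\delta}(\log NB)^{-c}$ visits are needed to estimate the optimal value to within the range of a single stage cost. In particular, $N^{1/2-\delta}(\log NB)^{-c}$ sweeps are needed. Interior-point path following takes $O(d\sqrt N\log Nd)$ sweeps, so its exponent $1/2$ is optimal among all methods in the model.

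**Key words.** backward-forward dynamic programming, convex optimal control, information-based complexity, interior-point methods, dual dynamic programming

**AMS subject classifications.** 90C39, 90C25, 90C60, 68Q11

## 1. Introduction

The backward-forward model of Verdú and Poor [1] solves a collection of sequential problems by computing a cost-to-go function in one sweep over the stages and a cost-to-arrive function in another. The model presupposes that a whole function of states can be handed from each stage to the next. If the state is a vector of dimension $d$, a table of such a function has size exponential in $d$, even when the function is convex. Practical methods therefore keep the sweeps, hand over something smaller, and iterate. Dual dynamic programming [2] passes affine minorants of the cost-to-go, and the interior-point methods of model predictive control [3] pass quadratic approximations.

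The question is how many sweeps this takes. For dual dynamic programming, the bounds of Lan [4] and of Zhang and Sun [5] are exponential in $d$. The dimension-free bound of Barros, Guigues, Liang and Monteiro [6] is doubly exponential in the horizon $N$. The path-following theory of Nesterov and Nemirovskii [7] gives about $\sqrt N$ sweeps, or $N^{3/2}$ visits to individual stages, with polynomial dependence on $d$. The lower bounds of Todd and Ye [8] and of Deza, Nematollahi and Terlaky [9] concern particular classes of interior-point methods. They leave open whether a better way of summarizing the cost-to-go could bring the number of sweeps down to a polynomial in $d$ and $\log N$.

In this paper we show that no summary of polynomial, or even quasipolynomial, length improves on the exponent $1/2$. The result needs only a state dimension that is a sufficiently large power of $\log N$, and it holds for constant accuracy. It applies to every order of visiting the stages that is chosen independently of the data, including backward-forward sweeps, simultaneous updates, multilevel cycles and random sampling. The condition on the order is essential. Dong, Jiang, Lee, Padmanabhan and Ye [10] have shown that a nearly linear number of subgradient evaluations suffices for Lipschitz costs if the stages are selected adaptively.

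To see where the difficulty lies, suppose that each stage holds a large lookup table whose output is the key to the next table. Such a chain has to be followed one link at a time. It can be made into a convex problem by encoding the keys as vectors and replacing each table by the convex hull of its graph. But then each stage can multiply the weight of the wrong keys by a factor greater than one, and at constant accuracy the right key is soon lost. Our main device is a polyhedral junction which puts $b$ links in series, using only about $b^2$ copies of a link, and which has the same amplification factor as a single link. Iterating it packs an accurate chain of length about $\sqrt N$ into $N$ stages.

In §2 we present the model, state the two bounds and prove the upper one. The junction and the resulting class of problems are constructed in §3, and the lower bound is proved in §4. Finally, §5 treats exact subgradient oracles and data-dependent orders.

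## 2. Finite-message backward-forward model

**Glossary of notation.**

- $N$: number of stages.
- $S=[0,1]^d$: state space.
- $g_t:S\times S\to[0,1]$: convex continuous cost of stage $t=1,\dots,N$.
- $B$: length of a message, in bits.
- $T$: total number of visits to the stages.
- $a^+=\max(a,0)$; $\log$ is to base 2 and $\ln$ to base $e$.

The objective is to find

$$
J^*=\min_{x_0,\dots,x_N\in S}J(x),\qquad J(x)=\sum_{t=1}^N g_t(x_{t-1},x_t).\tag{1}
$$

**Definition.** A *scheme* with $T$ visits and $B$-bit messages is a procedure with the following properties.

**M1.** *Data-independent order.* The sequence of stages $t(1),\dots,t(T)$ is fixed in advance.

**M2.** *Finite messages.* Visit $\tau$ produces a message $M_\tau\in\{0,1\}^B$, which is an arbitrary function of $g_{t(\tau)}$ and of $M_1,\dots,M_{\tau-1}$. The output is an arbitrary function of $M_1,\dots,M_T$.

A *randomized scheme* draws a scheme, including its order, independently of the costs. It *solves* (1) if, for every choice of costs, its output is within $1$ of $J^*$ with probability at least $2/3$. A *sweep* is a run of $N$ visits, one to each stage.

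There is no limit on computation. Each stage knows its own cost function entirely and sees every earlier message. A scheme that outputs a trajectory with $J(x)\le J^*+1/2$ yields one that solves (1) after one more sweep, provided $B\ge\log N+3$.

**Example.** If the costs are 1-Lipschitz, the cost-to-go can be tabulated on a grid. One backward sweep then solves (1), with $B=(Nd)^{O(d)}$. Dual dynamic programming in finite precision is a scheme whose messages are trial states and cuts.

The main result is the following.

**Theorem 2.1.** *For every $0<\delta<1/2$ there is a constant $c$ with the following property. If $N\ge4$, $B\ge1$ and $d\ge(\log NB)^c$, then every randomized scheme that solves* (1) *has*

$$
T\ \ge\ N^{3/2-\delta}(\log NB)^{-c}.
$$

*This remains true if the costs are restricted to be piecewise linear.*

The proof occupies §§3 and 4. The matching upper bound is the path-following method of [7]; its use for sums of convex functions is also noted in [10]. We include a proof to verify that short messages suffice.

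**Theorem 2.2.** *There is an absolute constant $c_0$ such that, for $N\ge2$ and $0<\varepsilon\le1$, a deterministic scheme with at most $c_0d\sqrt N\log(Nd/\varepsilon)$ sweeps and $B\le c_0d^2\log(Nd)$ finds a trajectory $x$ and a number $\hat J$ with $J(x)\le\hat J\le J^*+\varepsilon$.*

*Proof.* For a self-concordant function $f$, let $\|\cdot\|_\xi$ be the norm defined by $\nabla^2f(\xi)$ and let $\|\cdot\|^*_\xi$ be its dual. We use the following facts [7], [11, Ch. 4].

(a) If $\rho=\|h\|_\xi<1$, then $\xi+h$ is in the domain of $f$, the norms at $\xi$ and $\xi+h$ agree within a factor $1/(1-\rho)$, and
$$\|\nabla f(\xi+h)-\nabla f(\xi)-\nabla^2f(\xi)h\|_\xi^*\le\rho^2/(1-\rho).$$

(b) If $\lambda=\|\nabla f(\xi)\|^*_\xi<1$, then $f$ has a minimizer within $\lambda/(1-\lambda)$ of $\xi$ in the norm $\|\cdot\|_\xi$.

(c) Every convex body $K\subset\mathbb R^{2d+1}$ has a self-concordant barrier $f$ with parameter $\vartheta=O(d)$, $\vartheta\ge1$. It satisfies $\|\nabla f(\xi)\|_\xi^*\le\sqrt\vartheta$, and $\langle\nabla f(\xi),\xi'-\xi\rangle\le\vartheta$ for $\xi'\in K$. Moreover, $\|h\|_\xi\le3\vartheta$ whenever $\xi\pm h\in K$.

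Let $f_t$ be such a barrier for $K_t=\{(x,x',\gamma):x,x'\in S,\ g_t(x,x')\le\gamma\le3\}$, and put $o=(\frac12,\dots,\frac12,2)$. If $\xi'\in K_t$, then $o-(\xi'-o)/2\in K_t$. Hence $-2\vartheta\le\langle\nabla f_t(o),\xi'-o\rangle\le\vartheta$. By (a) and (c), the function $\psi_t=f_t-\langle\nabla f_t(o),\cdot\rangle$ satisfies

$$
\nabla\psi_t(o)=0,\qquad\|\nabla\psi_t(\xi)\|^*_\xi\le3\vartheta,\qquad\langle\nabla\psi_t(\xi),\xi'-\xi\rangle\le4\vartheta.\tag{2}
$$

Let $\psi=\sum_t\psi_t(x_{t-1},x_t,\gamma_t)$, and let $\zeta$ be the linear form $\sum_t\gamma_t$. From now on the norms are those of $\psi$. By the Cauchy–Schwarz inequality, $\|\nabla\psi\|^*\le\kappa:=3\vartheta\sqrt N$. We maintain a point and a number $\beta$, both computable from the messages, such that

$$
\|\beta\zeta+\nabla\psi\|^*\le1/10.\tag{3}
$$

Initially every triple $(x_{t-1},x_t,\gamma_t)$ equals $o$. There $\|\zeta\|^*\le\sqrt N$ by (a), so $\beta=1/(10\sqrt N)$ will do.

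In each sweep, stage $t$ reports $\nabla^2\psi_t$ within a factor $1\pm10^{-3}$, and $\nabla\psi_t$ within $10^{-3}/\sqrt N$ in its own dual norm. These data determine the Newton step for $\beta\zeta+\psi$ to within $0.01$. The approximate step has norm at most $0.11$. By (a), it reduces the left side of (3) to at most $(0.01+0.11^2/0.89)/0.89<1/30$. Since $\beta\|\zeta\|^*\le2\kappa$, we may then multiply $\beta$ by $1+1/(30\kappa)$ and retain (3).

By (2), the minimizer of $\beta\zeta+\psi$ has $\zeta\le J^*+4\vartheta N/\beta$. By (b), the value of $\zeta$ at the current point is larger by at most $2\kappa/(9\beta)\le\vartheta N/\beta$. We stop when $\beta\ge5\vartheta N/\varepsilon$, which takes the stated number of sweeps, and output $x$ and $\hat J=\sum_t\gamma_t$.

It remains to count bits. In the first sweep the gradients vanish, and by (a) and (c) the Hessians have eigenvalues in $[1/(d+1),36\vartheta^2]$. In later sweeps, stage $t$ uses coordinates in which its previously reported Hessian is the identity. In these coordinates the eigenvalues lie in $[1/2,2]$ and the gradient has length $O(\vartheta)$. Thus $O(\log Nd)$ bits per entry suffice. □

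**Corollary.** *Let $N\to\infty$ with $d=N^{o(1)}$, $\log d/\log\log(NB)\to\infty$ and $B\ge c_0d^2\log(Nd)$. Then the least number of sweeps that solves* (1) *is $N^{1/2+o(1)}$. The least number of visits, over all data-independent orders, is $N^{3/2+o(1)}$.*

For instance, the corollary applies when $B$ is any fixed positive power of $N$ and $d=\lceil(\log N)^{\log\log N}\rceil$.

Three comments relate Theorem 2.1 to earlier work.

(i) The lower bounds for parallel and distributed convex optimization of Nemirovski [12], Bubeck et al. [13], and Arjevani and Shamir [14] hide a new direction for each round. The functions they use therefore have at least as many variables as there are rounds. Here each function has polylogarithmically many variables, and the functions form a chain.

(ii) The messages are not restricted to gradients, cuts or solutions of local subproblems. Furthermore, a stage may react to messages sent earlier in the same sweep.

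(iii) Several ingredients of the proof are classical. Chains of tables are the pointer-jumping problem of communication complexity (see Nisan and Wigderson [15]). The encoding of keys is the tensor square of the Kautz–Singleton code [16]. Splitting a vector among several cones is the device of Balas's disjunctive programming [17]. The main new ingredient is condition J2 below, which fixes the masses of all the successive splittings at the entrance of the junction.

## 3. A class of convex problems with planted solutions

Fix integers $s\ge4$ and $1\le r\le s$, and a multiple $b$ of 16 with $b\ge6s$. Put $k=8s$, choose a prime $q$ with $kb\le q\le2kb$, and set

$$
m=kbq,\qquad n=q^4,\qquad\eta=\frac1{2b},\qquad\theta=\Big(\frac sq\Big)^2\le\frac1{64b^2}.
$$

Choose distinct elements $a_{ij}$ of the field $\mathbb F_q$, for $1\le i\le k$ and $1\le j\le b$.

### 3.1. Keys and junctions

A *key* is a polynomial over $\mathbb F_q$ of degree at most $s$. The set $X$ of keys has $q^{s+1}$ elements, and two distinct keys agree at no more than $s$ points.

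Encode the key $w$ by the vector $c(w)\in\mathbb R^n$ whose coordinate $(a,a',h,h')\in\mathbb F_q^4$ equals $q^{-2}$ if $w(a)=h$ and $w(a')=h'$, and equals zero otherwise. For $y\in\mathbb R^n$, let $|y|$ be the sum of its coordinates. Let $D_u(y)$ be the sum of its coordinates outside the support of $c(u)$. Both are linear in $y$, and

$$
|c(w)|=1,\qquad D_u(c(u))=0,\qquad1-\theta\le D_u(c(w))\le1\quad(w\ne u).\tag{4}
$$

Let $C(a,h)$ be the convex cone generated by the vectors $c(w)$ with $w(a)=h$.

**Definition.** The *junction* $G$ is the polyhedral cone of all tuples $(y,z,(y_{ijh},z_{ijh}))$ of nonnegative vectors in $\mathbb R^n$, where $1\le i\le k$, $1\le j\le b$ and $h\in\mathbb F_q$, for which there are weights $\lambda_w\ge0$ with the following properties.

**J1.** $y=\sum_w\lambda_wc(w)$.

**J2.** For all $i,j,h$, we have $y_{ijh}\in C(a_{ij},h)$ and
$$|y_{ijh}|=|z_{ijh}|=\sum_{w:\,w(a_{ij})=h}\lambda_w.$$

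**J3.** For every $i$,
$$\sum_hy_{i1h}=y,\qquad\sum_hy_{i,j+1,h}=\sum_hz_{ijh}\quad(j<b),\qquad\sum_hz_{ibh}=z.$$

Thus there are $k$ parallel routes from $y$ to $z$. Each route has $b$ steps, and each step is divided into $q$ lanes.

Given keys $u$ and $v$, call a family of keys $u_{ij}$, $0\le j\le b$, *compatible* with $(u,v)$ if for all $i$

$$
u_{i0}=u,\qquad u_{ib}=v,\qquad u_{i,j-1}(a_{ij})=u(a_{ij})=:h_{ij}\quad(1\le j\le b).\tag{5}
$$

**Lemma 3.1.** *Let $(u_{ij})$ be compatible with $(u,v)$.*

(a) *The tuple with $y=c(u)$, $z=c(v)$, $y_{ijh_{ij}}=c(u_{i,j-1})$, $z_{ijh_{ij}}=c(u_{ij})$ and all other vectors zero belongs to $G$.*

(b) *Put $\Delta_{ij}=D_{u_{ij}}(z_{ijh_{ij}})-(1+\eta)D_{u_{i,j-1}}(y_{ijh_{ij}})$. Every tuple in $G$ satisfies*

$$
D_v(z)-(1+\eta)D_u(y)\le2\sum_{i,j}\Delta_{ij}^+.
$$

*Proof.* For (a), take $\lambda_u=1$ and all other weights zero. For (b), let

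$$
\omega=\sum_{w\ne u}\lambda_w,\qquad\omega_{ij}=\sum_{w:\,w(a_{ij})\ne h_{ij}}\lambda_w\le\omega.
$$

A key $w\ne u$ agrees with $u$ at no more than $s$ of the points $a_{ij}$, so $\sum_{i,j}(\omega-\omega_{ij})\le s\omega$. Hence we can fix a route $i$ with

$$
\sum_j(\omega-\omega_{ij})\le s\omega/k=\omega/8.\tag{6}
$$

Let $e_0=D_u(y)$ and $e_j=D_{u_{ij}}(\sum_hz_{ijh})$. Then $e_b=D_v(z)$, and $(1-\theta)\omega\le e_0\le\omega$ by (4).

By J3, $e_{j-1}=\sum_hD_{u_{i,j-1}}(y_{ijh})$. If $h\ne h_{ij}$, then (5) shows that $c(u_{i,j-1})$ is not among the generators of $C(a_{ij},h)$. These lanes have total mass $\omega_{ij}$ by J2. Therefore

$$
D_{u_{i,j-1}}(y_{ijh_{ij}})\le e_{j-1}-(1-\theta)\omega_{ij},\qquad e_j\le D_{u_{ij}}(z_{ijh_{ij}})+\omega_{ij}.
$$

Combining these with the definition of $\Delta_{ij}$ gives

$$
e_j-\omega\le(1+\eta)(e_{j-1}-\omega)+\eta(\omega-\omega_{ij})+2\theta\omega+\Delta_{ij}^+.
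$$

Now $e_0-\omega\le0$, $(1+\eta)^b<2$ and $4b\theta\le\eta/8$. Iterating and using (6), we obtain

$$
e_b\le\omega+2\Big(\frac{\eta\omega}8+2b\theta\omega+\sum_j\Delta_{ij}^+\Big)\le\Big(1+\frac{3\eta}8\Big)\omega+2\sum_j\Delta^+_{ij}.
$$

Finally, $(1+\eta)e_0\ge(1+\eta-2\theta)\omega\ge(1+3\eta/8)\omega$. □

The same factor $1+\eta$ appears on both sides of (b), although $b$ steps have been taken. This is what allows the junction to be iterated.

### 3.2. Recursive construction

Put

$$
d_0=4sq^6,\qquad L=36\cdot2^rd_0,\qquad H=b^r.
$$

Take $L$ complete $m$-ary trees, with roots at level $r$ and leaves at level $0$. Label the children of each internal node by the triples $(i,j,h)$. For $\sigma\in\{0,1\}$ we define a random problem as follows.

*Keys.* Each node $\nu$ receives an input key $u_\nu$ and an output key $v_\nu$. A root has input $0$, and its output is uniform subject to $v_\nu(0)=\sigma$. At an internal node $\nu$, set $u_{i0}=u_\nu$ and $u_{ib}=v_\nu$. For $0<j<b$, draw fresh keys $u_{ij}$ independently and uniformly subject to $u_{ij}(a_{i,j+1})=u_\nu(a_{i,j+1})$. Then (5) holds. The child $(i,j,h)$ has input $u_{i,j-1}$ and output $u_{ij}$.

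*Heights.* The input of a root has height $0$ and its output has height $H$. If $\nu$ has level $\ell$ and its input has height $\alpha$, then $u_{ij}$ has height $\alpha+jb^{\ell-1}$. The constraint on a key involves only $\sigma$ or a key of smaller height. So the keys can be drawn in order of height, each key of positive height being conditionally uniform on a set of size $|X|/q$. The joint law of the keys of height less than $H$ does not depend on $\sigma$.

*Active nodes.* The roots are active. The child $(i,j,h)$ of $\nu$ is active if $\nu$ is active and $h=u_\nu(a_{ij})$.

*Tables.* Each leaf $\nu$ receives a table $F_\nu:X\to X$. Given the keys, the tables are independent, and $F_\nu$ is uniform on a set $\Phi_\nu$. For an active leaf, $\Phi_\nu=\{F:F(u_\nu)=v_\nu\}$. For an inactive leaf, $\Phi_\nu$ is the set of all tables.

*Constraints.* Each node has a pair of vector variables $y_\nu,z_\nu\in[0,1]^n$ and a polyhedral constraint set $K_\nu$.

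- At a leaf, $(y_\nu,z_\nu)$ must lie in the cone generated by the vectors $(c(w),c(F_\nu(w)))$, $w\in X$.
- At an internal node, its own pair together with the pairs of its children must lie in $G$.
- At a root, we require in addition that $y_\nu=c(0)$ and that $z_\nu$ be a convex combination of vectors $c(w)$ with $w(0)=0$.

The constraints at internal nodes do not depend on the keys or on $\sigma$. Every $K_\nu$ meets the unit cube; for a root, apply Lemma 3.1(a) with all keys zero.

### 3.3. Stage costs

Assume that

$$
72\,d_0(2m)^r\le N,\qquad d\ge d_0.\tag{7}
$$

The forest then has at most $2Lm^r\le N$ nodes, and we give each node one stage. The trees are listed one after another. Within a tree, a node is followed by the subtrees of its children in a uniformly random order. These orders are independent of one another and of the keys and tables, and together they form the *layout*. The consecutive stages occupied by the subtree of $\nu$ form its *block*.

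The pair $(y_\nu,z_\nu)$ is *alive* from the stage of the parent of $\nu$ through the stage of $\nu$. The pair of a root is alive only at its own stage. Reserve $2n$ coordinates of the state for each combination of a level below $r$ and a label, and $2n$ more for the roots. Two pairs assigned to the same coordinates are never alive together. The number of coordinates used is $2n(rm+1)\le d_0$.

If $t$ is the stage of $\nu$, define

$$
g_t(x_{t-1},x_t)=\frac1{2d_0}\Big(\operatorname{dist}_1(x_t,K_\nu)+\sum_l|x_{t-1}(l)-x_t(l)|\Big).\tag{8}
$$

Here $\operatorname{dist}_1$ is the $\ell_1$ distance in the coordinates that hold the variables of $K_\nu$. The index $l$ runs over the coordinates of the pairs alive at both $t-1$ and $t$. Unused stages have cost zero. Each $g_t$ is convex and piecewise linear, with values in $[0,1]$.

**Lemma 3.2.** *If $\sigma=0$, then $J^*=0$. If $\sigma=1$, then $J^*\ge3$.*

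*Proof.* Let $\sigma=0$. Give each active node the pair $(c(u_\nu),c(v_\nu))$ and each inactive node the pair $(0,0)$. By Lemma 3.1(a) and the choice of the tables, every constraint holds. Keeping each pair constant while it is alive gives a trajectory of cost zero.

Let $\sigma=1$, and take any trajectory $x$. Assign to each pair the value it has at the first stage at which it is alive. Let $\rho_\nu$ be the $\ell_1$ distance of the assigned values from $K_\nu$. After its first stage, a pair enters at most one further constraint. Hence (8) and the triangle inequality give

$$
\sum_\nu\rho_\nu\le2d_0J(x).\tag{9}
$$

For an active node put $\Delta_\nu=D_{v_\nu}(z_\nu)-(1+\eta)D_{u_\nu}(y_\nu)$. Let $\Gamma_\nu$ be the sum of $\Delta^+_{\nu'}$ over its active children $\nu'$, with $\Gamma_\nu=0$ at a leaf.

On $K_\nu$ we have $\Delta_\nu-2\Gamma_\nu\le0$. At an internal node this is Lemma 3.1(b). At a leaf it holds on each generator, by (4), $F_\nu(u_\nu)=v_\nu$ and $(1+\eta)(1-\theta)\ge1$. At a root we also have $\Delta_\nu\ge1-\theta\ge\frac12$ on $K_\nu$, because $v_\nu(0)=1$. Thus $\frac12-2\Gamma_\nu\le0$ there.

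The functions $\Delta_\nu-2\Gamma_\nu$ and $\frac12-2\Gamma_\nu$ are 3-Lipschitz in the $\ell_1$ norm. At the assigned values, therefore,

$$
\Delta_\nu^+\le2\Gamma_\nu+3\rho_\nu\quad(\nu\text{ active}),\qquad\tfrac12\le2\Gamma_\nu+3\rho_\nu\quad(\nu\text{ a root}).
$$

Substituting level by level gives $\frac12\le3\cdot2^r\sum\rho_\nu$, where the sum is over any one tree. Summing over the trees and using (9), we get $J(x)\ge L/(12\cdot2^rd_0)=3$. □

## 4. Lower bound for data-independent orders

Throughout this section we assume (7) and take $s=\lceil\log NB\rceil+3$. We fix a deterministic scheme with

$$
T<H^3.\tag{10}
$$

Since $b^3\le m^2$, we have $T<N^2$. We allow the message and output rules, but not the order of the visits, to depend on the layout. The message of a leaf may depend on its whole table.

### 4.1. Progress along the chain

A leaf has *rank* $p$ if its input and output have heights $p-1$ and $p$. Put $\tau_0=0$. For $1\le p\le H$, let $\tau_p$ be the first visit after $\tau_{p-1}$ to an active leaf of rank $p$, with $\tau_p=\infty$ if there is none.

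Whether a leaf of rank $p$ is active depends only on the inputs of its ancestors. Hence $\tau_p$ is determined by the layout and the keys of height at most $p-1$. In particular, its law does not depend on $\sigma$.

**Lemma 4.1.** $\Pr(\tau_H<\infty)\le1/64$.

*Proof.* Fix the keys, so that only the layout is random. For a level $\ell$ and a multiple $\alpha<H$ of $b^\ell$, let $A(\ell,\alpha)$ be the union of the blocks of the active nodes of level $\ell$ with input height $\alpha$. Put $W_\ell=(b^2q/32)^\ell$.

Fix $(\ell,\alpha)$ with $\ell\ge1$, and a time $\pi_0\in\{0,\dots,T\}$. Condition on the orders chosen at all nodes of level greater than $\ell$. This determines $A=A(\ell,\alpha)$. For $1\le j\le b$ let

$$A_j=A(\ell-1,\alpha+(j-1)b^{\ell-1})\subset A,$$

and let $\pi_j$ be the time of the $W_{\ell-1}$th visit to $A_j$ after $\pi_{j-1}$, or $\infty$ if there is none. Call $j$ *fast* if $\pi_j<\infty$ and $A$ receives at most $bqW_{\ell-1}/16$ visits during $(\pi_{j-1},\pi_j]$.

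Condition further on the positions, within $A$, of the active nodes of level $\ell-1$ whose second label is less than $j$. This determines $\pi_1,\dots,\pi_{j-1}$. Each node whose block is part of $A$ has $k$ active children with second label $j$. They are placed uniformly among at least $m-kb$ remaining positions. So any given stage of $A$ lies in $A_j$ with conditional probability at most $k/(m-kb)\le2/(bq)$.

If $j$ is fast, then at least $W_{\ell-1}$ of the first $bqW_{\ell-1}/16$ visits to $A$ after $\pi_{j-1}$ fall in $A_j$. By M1, those visits are determined by the conditioning. Markov's inequality shows that $j$ is fast with conditional probability at most $1/8$. Consequently, the probability that at least $b/2$ indices are fast is at most $2^b8^{-b/2}=2^{-b/2}$.

There are at most $N$ pairs $(\ell,\alpha)$ and at most $N^2$ times $\pi_0$. Since $b\ge6s$, we have $N^32^{-b/2}\le1/64$. Outside an event of this probability, fewer than $b/2$ indices are fast for every choice of $\ell$, $\alpha$ and $\pi_0$. In that case we claim:

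$$
\text{if }\tau_{\alpha+b^\ell}<\infty,\text{ then }A(\ell,\alpha)\text{ receives at least }W_\ell\text{ visits during }(\tau_\alpha,\tau_{\alpha+b^\ell}].\tag{11}
$$

For $\ell=0$ this follows from the definition of $\tau_{\alpha+1}$. For $\ell\ge1$, take $\pi_0=\tau_\alpha$. Statement (11) at level $\ell-1$ gives $\pi_j\le\tau_{\alpha+jb^{\ell-1}}<\infty$ successively for $j=1,\dots,b$. At least $b/2$ of these indices are not fast. So $A$ receives at least $(b/2)(bq/16)W_{\ell-1}=W_\ell$ visits, which proves (11).

At level $r$, (11) shows that $\tau_H<\infty$ implies $T\ge W_r$. Since $q\ge32b$, we have $W_r\ge H^3$, contrary to (10). □

### 4.2. Information carried by the messages

We next show that a leaf releases almost no information about its planted entry until the chain reaches it. Fix the layout and $\sigma$. Let $U$ be the collection of all keys, let $M=(M_1,\dots,M_T)$, and let $P_\sigma$ be the law of $(U,M)$. At stages that are not leaves, the message is determined by the earlier messages.

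Let $\mu$ be the uniform distribution on tables. For a leaf $\nu$, let $R_\nu(\tau)$ be the set of tables that would produce the recorded message at each visit to $\nu$ up to time $\tau$, given the messages recorded before that visit. This set depends only on $M_1,\dots,M_\tau$. The tables are conditionally independent. So, if $M$ is consistent at the stages that are not leaves,

$$
P_\sigma(M\mid U)=\prod_\nu\mu\big(R_\nu(T)\mid\Phi_\nu\big).\tag{12}
$$

Call a visit $\tau$ to a leaf of rank $p$ *early* if $\tau\le\tau_{p-1}$. Define a second law $Q_\sigma$ of $(U,M)$ as follows. The keys are drawn as before, and the messages are then generated in order.

- At a stage that is not a leaf, the scheme is followed.
- At an early visit $\tau$ to a leaf $\nu$, the scheme is applied to a table drawn afresh and uniformly from $R_\nu(\tau-1)$.
- At any other visit to $\nu$, the table is drawn uniformly from $R_\nu(\tau-1)\cap\Phi_\nu$, or from $R_\nu(\tau-1)$ if this intersection is empty.

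This law has the following property.

**Q1.** *For $1\le p\le H$, the conditional law given $U$ of the messages before visit $\tau_p$ (all messages if $\tau_p=\infty$) depends only on the keys of height at most $p-1$, and not on $\sigma$.*

Indeed, those keys determine $\tau_1,\dots,\tau_p$, as well as $\Phi_\nu$ for every leaf of rank less than $p$. Before time $\tau_p$, every visit to a leaf of rank greater than $p$ is early. Every visit to a leaf of rank $p$ is either early or is made to an inactive leaf. In all these cases the table is drawn from $R_\nu(\tau-1)$.

**Lemma 4.2.** *The total variation distance between $P_\sigma$ and $Q_\sigma$ is at most $1/64$.*

*Proof.* For a leaf $\nu$ of rank $p$, put

$$
R_\nu=R_\nu(\min(\tau_{p-1},T)),\qquad\varphi_\nu=|X|\,\mu\big(F(u_\nu)=v_\nu\mid R_\nu\big).
$$

Under $Q_\sigma$, the conditional probabilities of the messages of $\nu$ telescope to $\mu(R_\nu)\,\mu(R_\nu(T)\mid R_\nu\cap\Phi_\nu)$, provided $R_\nu\cap\Phi_\nu\ne\emptyset$. Comparison with (12) shows that, wherever $Q_\sigma>0$,

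$$
P_\sigma=Q_\sigma\prod_{\nu\text{ an active leaf}}\varphi_\nu.
$$

If one of the intersections is empty, both sides vanish. The distance is therefore

$$
E_{Q_\sigma}\Big(1-\prod_{\nu\text{ an active leaf}}\varphi_\nu\Big)^+\le\sum_{\nu\text{ a leaf}}E_{Q_\sigma}(1-\varphi_\nu)^+.\tag{13}
$$

A leaf of rank 1 has $\varphi_\nu=1$. Let $\nu$ have rank $p\ge2$. Condition on the keys of height at most $p-2$ and on the messages before visit $\tau_{p-1}$. These determine $R_\nu$, because visit $\tau_{p-1}$, if it exists, is made to a different leaf. By Q1, the messages carry no further information about the remaining keys. Since $u_\nu$ and $v_\nu$ have heights $p-1$ and $p$, each value of $(u_\nu,v_\nu)$ has conditional probability at most $q^2/|X|^2$.

Let $\mu_u$ be the law of $F(u)$ when $F$ is uniform on $R_\nu$, and let $\epsilon_u$ be its total variation distance from the uniform law on $X$. The conditional expectation of $(1-\varphi_\nu)^+$ is at most

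$$
\frac{q^2}{|X|^2}\sum_{u,v}\big(1-|X|\mu_u(v)\big)^+=\frac{q^2}{|X|}\sum_u\epsilon_u\le q^2\sqrt{\frac{\ln(1/\mu(R_\nu))}{2|X|}}.\tag{14}
$$

For the last step, note that $\mu$ is a product measure over $u\in X$. So the relative entropies of the $\mu_u$ with respect to the uniform law sum to at most $\ln(1/\mu(R_\nu))$. Then apply the Pinsker and Cauchy–Schwarz inequalities.

The quantity $\ln(1/\mu(R_\nu))$ is the sum of $\ln[\mu(R_\nu(\tau-1))/\mu(R_\nu(\tau))]$ over the early visits $\tau$ to $\nu$. Given $U$ and the earlier messages, the expectation of each term is the entropy of a $B$-bit message. Hence $E_{Q_\sigma}\ln(1/\mu(R_\nu))\le TB\ln2$. By (14) and Jensen's inequality, (13) is at most

$$
Nq^2\sqrt{TB/|X|}=N\sqrt{TB/q^{s-3}}.
$$

Since $q\ge256$, we have $q^{s-3}\ge(NB)^8$. With $T<N^2$ and (7), the last expression is at most $N^{-2}\le1/64$. □

### 4.3. Proof of Theorem 2.1

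Let $s=\lceil\log NB\rceil+3$, and let $b$ be the least multiple of 16 with $b^\delta\ge256s^2$. Then

$$
2m\le4(kb)^2=256s^2b^2\le b^{2+\delta}.
$$

The numbers $b$, $m$ and $d_0$ are bounded by $(\log NB)^{O(1/\delta)}$, so $d\ge d_0$ if $c$ is large enough.

If $N<144d_0m$, the asserted bound is at most $1$ for large $c$, and at least one visit is needed because $N\ge4$. Otherwise let $r\ge1$ be the largest integer satisfying (7). Then $r\le\log N\le s$.

Suppose that a randomized scheme with $T<H^3$ solves (1), and let $Z$ be the event that its output is at most $1$. By Lemma 3.2, $Z$ has probability at least $2/3$ when $\sigma=0$ and at most $1/3$ when $\sigma=1$. Hence some deterministic scheme with $T$ visits satisfies

$$
P_0(Z)-P_1(Z)\ge1/3,
$$

where all probabilities are now averaged over the layout. By Q1 with $p=H$, the event $Z\cap\{\tau_H=\infty\}$ has the same probability under $Q_0$ and $Q_1$. Lemmas 4.1 and 4.2 then give $P_0(Z)-P_1(Z)\le3/64$, a contradiction.

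Thus $T\ge b^{3r}$. By the maximality of $r$, we have $b^{(2+\delta)(r+1)}>N/(72d_0)$. Therefore

$$
T\ \ge\ b^{-3}\Big(\frac N{72d_0}\Big)^{3/(2+\delta)}\ \ge\ \frac{N^{3/2-\delta}}{b^3(72d_0)^{3/2}}\ \ge\ N^{3/2-\delta}(\log NB)^{-c}
$$

for a suitable $c=O(1/\delta)$. □

## 5. Exact oracles and data-dependent orders

The restriction to finite messages does not exclude methods that receive exact real-valued subgradients.

**Theorem 5.1.** *For every $0<\delta<1/2$ there is a $c$ such that, for all large $N$ and $d=\lceil(\log N)^c\rceil$, there is a family of problems* (1) *with 1-Lipschitz piecewise linear costs, and an oracle returning the exact value and one subgradient of any $g_t$ at any point, with the following property. Every randomized method that queries the stages in a data-independent order, and estimates $J^*$ within $1$ with probability at least $2/3$ throughout the family, needs at least $N^{3/2-\delta}$ queries. The query points may be chosen adaptively.*

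*Proof.* Use the family of §4.3 with $B=N$ and with $\delta/2$ in place of $\delta$. The subgradients of (8) have at most $2d_0$ nonzero entries, each of size at most $1/d_0$. So the costs are 1-Lipschitz.

Once the layout is known, only the distance terms at the leaves are unknown. By duality, such a term is the maximum of $\langle p,(y,z)\rangle$ over the polytope

$$
\{p\in\mathbb R^{2n}:\|p\|_\infty\le1,\ \langle p,(c(w),c(F_\nu(w)))\rangle\le0\text{ for all }w\in X\}.
$$

Let the oracle use the lexicographically first maximizing vertex, which determines both the value and a subgradient. A vertex is specified by $2n$ tight constraints, each named by a pair of keys or by a signed coordinate. This takes $O(ns\log q)$ bits, which is less than $B$ for large $N$. The method is therefore a scheme whose rules depend on the layout, and §4 applies to such schemes. □

For Lipschitz costs, the algorithm of Dong et al. [10] needs only $N(\log N)^{O(1)}$ subgradient evaluations in this range of $d$. It decides from the previous answers which stage to examine next. Theorem 5.1 shows that this feature is indispensable: in the worst case, giving it up costs a factor of nearly $\sqrt N$.

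Theorem 2.1 also limits parallelization in time. A round in which any set of stages report simultaneously can be simulated by one sweep, even if that set depends on earlier rounds. Under the hypotheses of the theorem, $N^{1/2-\delta}(\log NB)^{-c}$ such rounds are therefore necessary. So the logarithmic depth obtained by Särkkä and García-Fernández [18] for finite-state and linear-quadratic control does not extend to general convex costs in this model.

These are bounds on information. The tables of §3 are much longer than a message, and we claim no bound on the running time of algorithms for explicitly listed linear programs. Two questions remain open here: the least dimension at which the exponent $1/2$ is approached, and the sharp dependence on $\log(1/\varepsilon)$ in Theorem 2.2.
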